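\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed,algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Glb}{\mathcal{G}_{lb}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathtt{cost}_{\T}}
\newcommand{\cG}{\mathtt{cost}_{RRG}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}

\begin{document}

\title{Asymptotically optimal RRT with polylogarithmic local-planning overhead in Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce \emph{Look-Ahead Bound RRT} (LAB-RRT), a sampling-based planner that minimizes Euclidean path length in a fixed dimension $d\ge2$.
The LBT-RRT algorithm of Salzman and Halperin reaches every node at a cost within a factor $1+\varepsilon$ of the cost in RRG on the same samples. Its analysis allows $O(n\log n)$ local-planner calls in $n$ iterations, whereas RRT makes~$n$.
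LAB-RRT gives this guarantee with factor~$1$, in every environment and after every iteration.
If the free space is a bounded connected Lipschitz domain and the samples are independent and uniform, then almost surely, for all large $n$, it makes only $n+(\log n)^{O(d)}$ calls and runs in $O(n\log n)$ time.
Under the same assumptions, its excess over the optimal cost is eventually at most a $1/\log n$ fraction of that of RRG, at every node.
The exponent has the right order: in this setting, with probability tending to one, any roadmap on the nodes of RRT that matches RRG needs $(\log n)^{\Omega(d)}$ edges beyond those of RRT.
The efficiency bounds are asymptotic and take effect only for very large~$n$.
\end{abstract}

\section{Introduction and related work}
Sampling-based planners such as PRM~\cite{KSLO96} and RRT~\cite{LK01} explore the free space of a robot by drawing random configurations and asking a \emph{local planner} whether two configurations can be joined.
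These calls are often the most expensive part of planning.
RRT makes one call per sample, but its paths can be poor~\cite{KF11,NRH10}.
We ask how many further calls are needed to obtain paths of high quality.

\subsection{High-quality planning and its cost}

\textbf{Asymptotically optimal solutions:}
Karaman and Frazzoli~\cite{KF11} introduced RRG and RRT*, together with the notion of \emph{asymptotic optimality}: almost sure convergence of the solution cost to the optimum (see~\cite{SJSFP20} for a revised analysis of RRT*).
RRG has the same nodes as RRT and tests $\Theta(\log n)$ edges for each.
With the same neighbor rule, RRT* and RRT$^\#$~\cite{AT13} use subgraphs of the RRG roadmap, so none of their paths is shorter than the corresponding path of RRG.
The batch planner FMT*~\cite{JSCP15} converges to the optimum in probability and makes $O(n)$ calls in expectation.
Kleinbort et al.~\cite{KSH16} compare the costs of such planners.

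\vspace{2mm}
\textbf{Near-optimal solutions:}
The work closest to ours is LBT-RRT, by Salzman and Halperin~\cite{SH16}.
It keeps a graph of partly untested edges, whose distances bound those of RRG from below, and a tested tree whose costs are within a factor $1+\varepsilon$ of these bounds.
Their main theorem concludes that LBT-RRT is asymptotically near-optimal with factor $1+\varepsilon$.
The saving in local-planner calls is shown experimentally, while the analysis allows all $O(n\log n)$ edges to be tested.
The running time is $O(\hat\delta n\log^2n)$, where $\hat\delta=O(n)$ is the largest number of nodes affected by a shortest-path update.
Roadmap spanners~\cite{MB13,WBC15} also trade a constant factor in quality for fewer edges.
Solovey and Kleinbort~\cite{SK20} obtain a constant-factor approximation with $\Theta(1)$ neighbors per sample.

\vspace{2mm}
\textbf{Lazy evaluation and certificates:}
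Lazy planners~\cite{BK00,H15} postpone a test until the edge appears on a promising path to the goal.
Haghtalab et al.~\cite{HMPSS18} analyze this strategy for one start--goal pair in a given graph.
MPLB~\cite{SH15} computes lower bounds on an untested graph for each batch of samples.
Bialkowski et al.~\cite{BOKF16} make the expected number of collision checks per sample tend to zero, but need a stronger primitive, which bounds the distance to the obstacles.

\subsection{Contribution}
We show that, asymptotically and in Lipschitz domains, the factor $1+\varepsilon$ can be removed while almost all calls beyond those of RRT are avoided.
Throughout, cost is Euclidean length in $\R^d$.

For every environment and every sample sequence, the tree of LAB-RRT is at least as good as the RRG roadmap, at every node and after every iteration.
For a bounded connected Lipschitz free space and independent uniform samples, the following hold almost surely for all large~$n$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:time}):
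\begin{itemize}
\item the number of calls is $n+(\log n)^{O(d)}$;
\item the running time is $O(n\log n)$;
\item at every node, the excess over the optimal cost is at most a $1/\log n$ fraction of the excess of RRG.
\end{itemize}
In the same setting we prove a lower bound of $n+(\log n)^{\Omega(d)}$ calls, with probability tending to one. It applies to every planner that matches RRG, keeps the nodes and extension steps of RRT, and tests each edge it uses (Theorem~\ref{thm:lower}).

Asymptotic optimality alone is easy to obtain with $n+o(n)$ calls, by running RRG on a slowly growing prefix of the samples.
The requirement here, taken from~\cite{SH16}, is stronger: the comparison is with RRG on \emph{all} $n$ samples and at \emph{all} nodes.
We know of no earlier $n+o(n)$ bound for this requirement with a yes/no local planner, even with factor $1+\varepsilon$.

\subsection{Outline}
Section~\ref{sec:background} fixes the model.
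Section~\ref{sec:alg} describes and analyzes LAB-RRT.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:con} lists open problems.

\section{Terminology and algorithmic background}
\label{sec:background}

\subsection{Problem definition and terminology}
Let $\F\subseteq\R^d$, $d\ge2$, be the free space.
We place the origin at the initial configuration $o\in\F$.
The Euclidean norm of $x$ is $|x|$, the length of a path $P$ is $|P|$, and $B(x,r)$ is a closed ball.
A segment is \emph{free} if it lies in $\F$.
To \emph{test} a pair $(x,y)$ is to call the local planner, which reports whether the segment $xy$ is free.
A point $x$ is \emph{visible} if $ox$ is free.

Let $f(x)$ be the infimum of the lengths of paths from $o$ to $x$ in $\F$.
Then $f(x)\ge|x|$, with equality for visible $x$, and $|f(x)-f(y)|\le|x-y|$ whenever $xy$ is free.

A \emph{Lipschitz domain} is a bounded connected open set that, near each boundary point and in suitable orthonormal coordinates, is the region above the graph of a Lipschitz function.
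An example is a box from whose interior finitely many disjoint compact convex bodies have been removed.
The \emph{Lipschitz setting} means that $\F$ is a Lipschitz domain and that the samples $X_1,X_2,\dots$ are independent and uniform in $\F$.
The planner knows no parameter of the domain.

Logarithms without a base are natural.
The positive constants $c,C$, and those in $O(\cdot)$, may depend on $d$, $\F$, $o$ and the parameters $\eta,k_{RRG}$ below. They may change between occurrences.

\subsection{Algorithmic background}
RRT starts from $V_0=\{o\}$ and has a step size $\eta>0$.
In iteration $t$ it finds the node $p\in V_{t-1}$ nearest to $X_t$.
If $|X_t-p|\le\eta$ it sets $x=X_t$.
Otherwise $x$ is the point at distance $\eta$ from $p$ toward $X_t$, and we call $x$ \emph{steered}.
It tests $(p,x)$ and, if the segment is free, adds $x$ with parent~$p$.
The resulting node set is $V_t$.
Both $X_t$ and $x$ have \emph{index} $t$, and $o$ has index~$0$.

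RRG has the same nodes.
The \emph{candidate edges} of a new node join it to its $\lceil k_{RRG}\log|V_t|\rceil$ nearest nodes in $V_{t-1}$ (all of them, if there are fewer), among them its parent.
Their number is at most
\[
k(t)=\lceil k_{RRG}\log(t+1)\rceil .
\]
The RRG roadmap consists of the free candidate edges, and $\cG(x)$ is the distance from $o$ to $x$ in the current roadmap.
The usual choice is $k_{RRG}=2e$~\cite{KF11}; we allow any positive constant.
All graphs are undirected.

\section{Asymptotically optimal motion planning with few local-planner calls}
\label{sec:alg}
A path in RRG uses many short edges, and few of them point in the best direction.
We will show that it therefore wastes an inverse-polylogarithmic amount of length, unless it ends very close to $o$ or to a neighbor of $o$.
A branch of RRT that starts after a sufficiently large polylogarithmic number of iterations is shorter than this waste.
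It thus suffices to connect the early nodes well and to treat a few exceptional nodes separately.

\subsection{LAB-RRT}
The algorithm (Alg.~\ref{alg:main}) keeps a tree $\T$ of tested, free edges on the nodes of RRT. The length of the tree path from $o$ to $x$ is $\cT(x)$.
\begin{framed}
\noindent\textbf{Dominance invariant} -
After each iteration $t$, all nodes $x\in V_t$ satisfy $\cT(x)\le\cG(x)$.
\end{framed}
The invariant is certified by a lower-bound graph $\Glb$, an idea due to Salzman and Halperin~\cite{SH16}.
As in MPLB~\cite{SH15}, the bounds are computed once per batch.
Joining a node directly to a distant ancestor is familiar from Theta*~\cite{NDKF07} and RRT*-Smart~\cite{INMAH12}.

\emph{Phase} $L\ge1$ consists of the iterations $m<t\le2m$, where $m=2^{L-1}$.
Put
\[
M=\min\{L^{8(d+8)},\lfloor\sqrt m\rfloor\}.
\]
At the start of the phase we draw all its samples and test all pairs in $V_M$.
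Results are cached.
The vertices of $\Glb$ are the nodes of $V_m$ and the samples $X_{m+1},\dots,X_{2m}$.
Its edges are:
\begin{itemize}
\item the candidate edges of the first $m$ iterations, except those that have both ends in $V_M$ and are not free;
\item for each new sample $X_t$, an edge to every vertex of smaller index that is no farther from $X_t$ than its $k(2m)$-th nearest node in $V_m$ (this distance is $\infty$ if $|V_m|<k(2m)$).
\end{itemize}
Let $\lambda(x)$ be the distance from $o$ to $x$ in $\Glb$.
A vertex $x$ of index $t\ge1$ is \emph{marked} in this phase if
\begin{equation}\label{eq:mark}
\lambda(x)-|x|\le L^3t^{-1/d}.
\end{equation}
We try to join every marked node directly to $o$.
If a node costs more than its bound $\lambda$, or a steered node is added, the algorithm \emph{falls back} to RRG until the phase ends.

\begin{algorithm}[t]
\caption{LAB-RRT (may be stopped after any iteration)}
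\label{alg:main}
\begin{algorithmic}[1]
\STATE perform iteration $1$ of RRT; let $\T$ be its tree
\FOR{$L=1,2,\dots$}
\STATE set $m$ and $M$ for phase $L$
\STATE draw $X_{m+1},\dots,X_{2m}$
\STATE test every pair of nodes of $V_M$
\STATE build $\Glb$, compute $\lambda$, mark vertices by \eqref{eq:mark}
\STATE test $(o,x)$ for every marked $x\in V_m$
\STATE $\T\leftarrow$ shortest-path tree of all edges known to be free
\STATE \texttt{fallback} $\leftarrow$ ($\cT(x)>\lambda(x)$ for some $x\in V_m$)
\FOR{$t=m+1,\dots,2m$}
\STATE perform iteration $t$ of RRT
\IF{it adds a node $x$}
\STATE attach $x$ in $\T$ to its RRT parent
\IF{$x=X_t$, $x$ is marked and $(o,x)$ tests free}
\STATE make $o$ the parent of $x$ in $\T$
\ENDIF
\IF{$x\ne X_t$ or $\cT(x)>\lambda(x)$}
\STATE \texttt{fallback} $\leftarrow$ true
\ENDIF
\ENDIF
\IF{\texttt{fallback}}
\STATE test all untested candidate edges; repeat line 8
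\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We first verify the invariant, which needs no assumption (Corollary~\ref{cor:inv}).
In the Lipschitz setting we then bound $\lambda-f$ from below (Lemma~\ref{lem:gap}).
From this we deduce that only finitely many phases fall back (Lemma~\ref{lem:nofallback}) and that few vertices are marked (Lemma~\ref{lem:marked}).

\begin{obs}\label{obs:lb}
As long as no steered node has been added in the current phase, the RRG roadmap is a subgraph of $\Glb$.
Hence $\lambda(x)\le\cG(x)$ for every node $x$.
\end{obs}
Indeed, no free candidate edge of the first $m$ iterations is omitted.
A later node $X_t$ chooses at most $k(2m)$ nearest nodes from a superset of $V_m$, so its candidate edges belong to $\Glb$.

Before a fallback, lines 9 and 16 ensure that $\cT\le\lambda$, because inserting a leaf changes no other cost.
After a fallback, $\T$ is a shortest-path tree of a supergraph of the RRG roadmap.
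This gives:

\begin{cor}\label{cor:inv}
The dominance invariant holds for every free space and every sample sequence.
\end{cor}

\vspace{2mm}
\textbf{The free space and the growth of RRT:}
From now on we work in the Lipschitz setting.
The first lemma is a standard fact about Lipschitz domains (cf.~\cite{HMT07}).

\begin{lem}\label{lem:field}
There are $\Gamma\ge1$, $s_0\in(0,\eta]$ and a map $\xi:\R^d\to\R^d$, with norm and Lipschitz constant at most $\Gamma$, such that
\[
B(x+s\xi(x),s)\subset\F\qquad(x\in\F,\ 0<s\le s_0).
\]
Moreover, $f$ is bounded.
\end{lem}
\begin{proof}
Cover the closure of $\F$ by finitely many open sets $W_j$, each with a vector $e_j$ such that $B(x+se_j,s)\subset\F$ for all $x\in W_j\cap\F$ and all small $s$.
In the interior take $e_j=0$, and in a boundary chart take a sufficiently long vertical vector.
Let $\varphi_j\ge0$ be smooth, compactly supported in $W_j$, and sum to one on $\F$.
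Put $\xi=\sum_j\varphi_je_j$.
For $|w|\le s$, the point $x+s\xi(x)+w$ is reached from $x$ by the successive moves $\varphi_j(x)(se_j+w)$.
If $s$ is small, each nonzero move starts in $W_j\cap\F$ and therefore ends in~$\F$.

Each $x\in\F$ is now joined by a free segment to the compact set $\{z:\dist(z,\R^d\setminus\F)\ge s_0\}$. On this set $f$ is finite and continuous, hence bounded.
\end{proof}

\begin{lem}\label{lem:stable}
Let $r>0$ be sufficiently small.
If a polygonal path $P$ from $w$ to $x$ has its vertices in $\F$, and each of its edges is free or has length at most $r$, then $|P|\ge f(x)-f(w)-Cr$.
\end{lem}
\begin{proof}
Let $\Phi(p)=p+2r\xi(p)$.
Each point $p$ of $P$ is within $r$ of some $p'\in\F$, and $|\Phi(p)-\Phi(p')|\le(1+2\Gamma r)r\le2r$.
By Lemma~\ref{lem:field}, the path $\Phi(P)$ and the segments $w\Phi(w)$ and $x\Phi(x)$ lie in $\F$.
Thus $f(x)\le f(w)+(1+2\Gamma r)|P|+4\Gamma r$.
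This proves the claim when $|P|\le\sup f$. Otherwise the claim is trivial.
\end{proof}

The next proof applies the chain-of-balls argument of Kleinbort et al.~\cite{KSLBH19} to balls of decreasing size.

\begin{lem}\label{lem:dense}
There is a constant $\gamma$ such that, with
\[
r_t=\gamma(\log t/t)^{1/d},
\]
almost surely for all large $t$ every ball $B(x,r_t)$, $x\in\F$, contains at least $k(2t)$ nodes of $V_{\lfloor t/2\rfloor}$.
\end{lem}
\begin{proof}
We use the following fact.
Suppose that $B(z,s)\subset\F$, $s\le\eta$, and a sample falls in $B(z,s/8)$ within $s/2$ of an existing node.
Then the sample itself becomes a node, because its nearest node lies in $B(z,s)$ and is within $\eta$ of it.

Put $s_i=s_0(1-1/(8\Gamma))^i$ and $B_i(x)=B(x+s_i\xi(x),s_i/8)$.
Points of $B_{i-1}(x)$ and $B_i(x)$ are at distance at most $3s_{i-1}/8\le s_i/2$.
So once $B_{i-1}(x)$ contains a node, every later sample in $B_i(x)$ becomes a node.

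Any point of $\F$ is joined to $o$ by a path of positive clearance.
Applying the fact to a finite chain of small balls along this path shows that each neighborhood of the point almost surely receives a node.
By taking a finite $(s_0/16)$-net of $\F$, we see that after an almost surely finite time all the balls $B_0(x)$ contain nodes.

Given a large $t$, let $q=O(\log t)$ be the first index with $(\Gamma+1)s_q\le r_t/2$.
Choose $q$ consecutive windows of iterations, the $i$-th of length $\lceil A s_i^{-d}\log t\rceil$.
For a large constant $A$, Chernoff's bound shows that $B_i(x)$ receives at least $k(2t)$ samples in window $i$, except with probability at most $t^{-4}$.
The window lengths sum to at most $CA\gamma^{-d}t+q$, with $C$ independent of $\gamma$. For large $\gamma$ we can therefore place the windows in $(t/4,t/2]$.

Take a union bound over $i$ and over an $(r_t/2)$-net of $\F$ with $O(t)$ points.
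By Borel--Cantelli, for all large $t$ and every net point $x$, the ball $B_q(x)\subset B(x,r_t/2)$ contains $k(2t)$ nodes by iteration $t/2$.
\end{proof}

Let $t_0\ge4$ be the least power of two such that $r_{t_0}\le\eta$ and the conclusion of Lemma~\ref{lem:dense} holds for all $t\ge t_0$. It is random and almost surely finite.

\begin{obs}\label{obs:short}
No node of index greater than $t_0$ is steered.
Every candidate edge, and every edge of $\Glb$, whose larger index is $t>t_0$ has length at most $r_t$.
\end{obs}
For a new sample $X_t$ of a phase, this follows from $m\ge t/2$ and $k(2m)\le k(2t)$.

\begin{lem}\label{lem:branch}
Almost surely, for all large $t$, every descending path of the RRT whose edges were created in iterations $t$ or later has length at most $h_t=Ct^{-1/d}\log^{3/2}t$.
\end{lem}
\begin{proof}
Consider sequences of $q+1$ samples with increasing indices in $(2^{i-1},2^i]$ and consecutive distances at most $r_{2^{i-1}}$.
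Their expected number is at most $2^i(Ci)^q/q!$. This is at most $2^{-i}$ if $q$ is a large constant multiple of $i$.
By Borel--Cantelli and Observation~\ref{obs:short}, for large $i$ a descending path has $O(i)$ edges created in this range of iterations.
Each has length $O((i2^{-i})^{1/d})$.
Sum over $i\ge\log_2t$ and use $1+1/d\le3/2$.
\end{proof}

\begin{lem}\label{lem:skeleton}
Almost surely, for all large $M$, each $a\in V_M$ is joined to $o$ by a path of free segments between nodes of $V_M$, of length at most $f(a)+C\sqrt{r_M}$.
\end{lem}
\begin{proof}
Let $s=\sqrt{r_M}$.
On a path in $\F$ of length at most $f(a)+s$, choose points $o=p_0,\dots,p_q=a$ at spacing at most $s/4$, with $q=O(1/s)$.
Put $p_i'=p_i+s\xi(p_i)$ and choose $z_i\in V_M$ within $s^2$ of $p_i'$.
For small $s$, both $z_i$ and $z_{i+1}$ lie in $B(p_i',s)\subset\F$.
The segment $oz_0$ is free, since $\theta z_0\in B(\theta s\xi(o),\theta s)$ for $0<\theta\le1$. The same argument applies to $az_q$.
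The path $o,z_0,\dots,z_q,a$ has length at most
\[
(1+\Gamma s)(f(a)+s)+2qs^2+2(\Gamma s+s^2),
\]
which is $f(a)+O(s)$.
\end{proof}

\vspace{2mm}
\textbf{Detours in the lower-bound graph:}
We define one infinite graph $U$ that contains $\Glb$ in all phases with $m\ge t_0$.
Its vertices are the nodes of $V_{t_0}$, called \emph{initial}, and the samples $X_t$ with $t>t_0$, called \emph{regular}.
All initial vertices are mutually adjacent.
A pair whose larger index is $t>t_0$ is adjacent if its distance is at most $r_t$.

Let $N_L$ be the set of neighbors of $o$ in $U$ with index at most $2^L$.
Let $S$ consist of $o$ and all its visible neighbors in $U$.
Finally, put
\[
g=L^{-2-32/d}.
\]
For large $L$ we have $M=L^{8(d+8)}$, and hence
\begin{equation}\label{eq:small}
\sqrt{r_M}+h_M+L^3M^{-1/d}=o(g/L).
\end{equation}

The next lemma is the core of the analysis.
At each scale it uses the counting argument known from greedy lattice animals and greedy paths~\cite{CGGK93,GM08}.

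\begin{lem}\label{lem:radial}
Almost surely, the following holds for all large $L$.
Let $Q$ be a simple path in $U$ from $v\in N_L$ to $x$, whose vertices after $v$ are regular and have index at most $2^L$. Then
\[
|Q|\ge|x|-|v|+\tfrac g2|Q|.
\]
\end{lem}
\begin{proof}
The graph $U$ can be defined with any deterministic value in place of $t_0$, and it suffices to prove the claim for each of these countably many values.
Fix one and condition on the first $t_0$ iterations. Constants in this proof may depend on them.
The regular vertices are then independent and uniform.
Since $\sum_{t\le2^L}r_t^d=O(L^2)$, we have $\mathbb E|N_L|=O(L^2)$.
All indices below are at most $2^L$.

Call an ordered pair $(y,z)$ of distinct nonzero points \emph{radial} if
\[
\langle z-y,z\rangle\ge(1-g)|z-y||z|.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|z|-|y|\le\langle z-y,z\rangle/|z|.
\end{equation}
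So a non-radial edge increases the norm by at most $1-g$ times its length, and any edge increases it by at most its length.
It suffices to show that radial edges make up at most half of $|Q|$.

Put $\nu=g^{(d-1)/2}$, and note that $\nu\le L^{-d-7}$ because $16(d-1)/d\ge8$.
For fixed $z$, the points $y\in B(z,\rho)$ with $(y,z)$ radial form a cone of volume $O(\nu\rho^d)$.

\emph{The first edge.}
We count radial edges $(v,X_t)$ with $v\in N_L$ and $X_t$ regular.
If $v=X_s$ is regular, the edge has length at most $\min\{r_s,r_t\}$.
Then $X_t\in B(o,2r_s)$ and, given $X_t$, the point $X_s$ lies in a set of volume $O(\nu r_t^d)$.
This has probability $O(\nu r_s^dr_t^d)$.
If $v$ is initial, the line through $v$ and $X_t$ passes within $\sqrt{2g}\diam\F$ of $o$.
Since $v\ne o$ is fixed, this confines $X_t$ to a double cone of volume $O(\nu r_t^d)$.
Summing, the probability that any such edge exists is $O(\nu L^4)$.

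\emph{The other edges.}
Fix the index of $v$ and condition on $v$.
An edge between regular vertices other than $v$ has \emph{level} $i$ if its larger index lies in $(2^{i-1},2^i]$.
Its length is then at most $\rho_i=\gamma(2^{1-i}L)^{1/d}$.
Put $R_i=4L\rho_i$.
The expected number of radial edges of level $i$ that end in a given ball of radius $(1+\sqrt d)R_i$ is at most
\[
p:=C\,4^iR_i^d\,\nu\rho_i^d=O(\nu L^{d+2}).
\]

Cut a curve of length at most $qR_i$ that starts at $v$ into $q$ arcs of length at most $R_i$.
Round the start of each arc to the lattice $v+R_i\mathbb Z^d$.
At most $C^q$ sequences of lattice points arise in this way, and the $q$ balls of radius $(1+\sqrt d)R_i$ around the points of the sequence cover the curve.
For a fixed sequence, consider the sets of $q$ vertex-disjoint radial edges of level $i$ that end in these balls.
Disjoint pairs of samples are independent, so the expected number of such sets is at most $(qp)^q/q!\le(ep)^q$.
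The sum over all sequences and all $q\ge1$ is $O(p)$.
Summing also over the $L$ levels and over $v\in N_L$ gives a failure probability of $O(\nu L^{d+5})=O(L^{-2})$.

By Borel--Cantelli, neither failure occurs for large $L$.
The first edge of $Q$ is then not radial.
Taking $q=\lceil|Q|/R_i\rceil$ shows that $Q$ has at most $|Q|/R_i$ vertex-disjoint radial edges of level $i$.
By treating odd and even positions separately, it has at most $2|Q|/R_i$ radial edges of that level.
Their total length is at most $|Q|/(2L)$, and there are at most $L$ levels.
\end{proof}

The set $S$ is compact, since $o$ is its only possible accumulation point, and the set of visible points is open.
We may therefore fix a random $\beta>0$ such that every point within $\beta$ of $S$ is visible, and every initial vertex outside $S$ is farther than $\beta$ from $S$.

\begin{lem}\label{lem:gap}
Almost surely there is a random $\kappa>0$ such that, for all large $L$, every vertex $x$ of $\Glb$ satisfies
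\[
\lambda(x)\ge f(x)+\kappa g\dist(x,S).
\]
\end{lem}
\begin{proof}
Call an edge of $U$ \emph{long} if its length exceeds $\beta/2$.
There are finitely many long edges.
Choose $\beta'\in(0,\beta/2]$ so that each of their endpoints is either in $S$ or farther than $\beta'$ from $S$.

Almost surely no line through $o$ contains two other vertices of $U$. Indeed, given the past, a sample or a steered point lies on a prescribed line with probability zero.
So if $vw$ is a free long edge with $v\in S\setminus\{o\}$ and $w\ne o$, the free path $o,v,w$ has a corner at $v$. As $\F$ is open, the corner can be cut.
Hence there is $\beta''>0$ such that all these edges satisfy
\begin{equation}\label{eq:corner}
|v|+|w-v|\ge f(w)+\beta''.
\end{equation}

Let $L$ be so large that $M\ge t_0$ and $r_M\le\beta/2$.
An edge of $\Glb$ that is not free has an endpoint of index greater than $M$, and so has length at most $r_M$.
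Consequently, the long edges of $\Glb$ and its edges at $o$ are free.

Let $P$ be a shortest path in $\Glb$ from $o$ to $x\ne o$.
Its second vertex is in $S$.
Let $v$ be its last vertex in $S$, so $v\in N_L$.
Follow $P$ from $v$ as long as its vertices stay in $B(v,\beta)$, and let $y$ be the last vertex reached.
By the choice of $\beta$, the vertices after $v$ up to $y$ are regular, and $y$ is visible.
Since $\lambda(v)\ge|v|$, Lemma~\ref{lem:radial} gives
\begin{equation}\label{eq:prefix}
\lambda(y)\ge f(y)+\tfrac g2|y-v|.
\end{equation}
If $y=x$, this is the claim for any $\kappa\le1/2$.

Otherwise let $w$ follow $y$ on $P$.
If $|y-v|>\beta'$, then $\lambda(y)\ge f(y)+g\beta'/2$ by \eqref{eq:prefix}.
If $|y-v|\le\beta'$, then $yw$ is long, so $y\in S$ and thus $y=v$. In this case $\lambda(w)\ge f(w)+\beta''$ by \eqref{eq:corner}.
In both cases, applying Lemma~\ref{lem:stable} to the rest of $P$ gives
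\[
\lambda(x)\ge f(x)+\min\{g\beta'/2,\beta''\}-Cr_M .
\]
By \eqref{eq:small}, this is at least $f(x)+g\beta'/4$ for large $L$.
Since $\dist(x,S)\le\diam\F$, the claim follows.
\end{proof}

\vspace{2mm}
\textbf{Counting the calls:}
We can now compare the tree with the lower bounds.

\begin{lem}\label{lem:nofallback}
Almost surely, for all large $L$, phase $L$ does not fall back, and after each of its iterations every node satisfies
\begin{equation}\label{eq:ratio}
\cT(x)-f(x)\le\bigl(\lambda(x)-f(x)\bigr)/L.
\end{equation}
\end{lem}
\begin{proof}
Consider the phase with line 19 disabled.
We prove \eqref{eq:ratio} for this run, after line 8 and after each insertion.
Since $\lambda\ge f$ by Lemma~\ref{lem:gap}, it implies $\cT\le\lambda$.
No steered node is added in a late phase, so the true run never falls back and coincides with this one.

Every RRT edge is free and belongs to $\Glb$.
So along an RRT edge, $f$ and $\lambda$ change by at most its length.
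Also, $\cT$ increases from an RRT parent to its child by at most the length of their edge. This follows from line 8 for old nodes and from lines 13--15 for new ones.

Let $a$ be the last node on the RRT path from $o$ to $x$ that is marked or lies in $V_M$.
Let $\ell$ be the length of the RRT path from $a$ to $x$.
Then $\ell\le h_M$ by Lemma~\ref{lem:branch}, and
\begin{equation}\label{eq:inherit}
\cT(x)-f(x)\le\cT(a)-f(a)+2\ell.
\end{equation}

\emph{Case 1: $a$ is visible.}
Either $a=o$ or the pair $(o,a)$ has been tested, so $\cT(a)=|a|=f(a)$.
If $x=a$ we are done.
Otherwise let $y$ follow $a$ on the RRT path, and let $t>M$ be its index.
The node $y$ is unmarked and $\ell\le h_t\le CL^{3/2}t^{-1/d}$. So for large $L$,
\[
\lambda(y)-|y|>L^3t^{-1/d}\ge(2L+3)\ell.
\]
Moreover, $\lambda(x)\ge\lambda(y)-\ell$ and $f(x)\le|a|+\ell\le|y|+2\ell$.
Thus $\lambda(x)-f(x)\ge2L\ell$, and \eqref{eq:inherit} gives \eqref{eq:ratio}.

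\emph{Case 2: $a$ is not visible.}
Then $\dist(a,S)>\beta$, so
\[
\lambda(a)-|a|\ge\lambda(a)-f(a)\ge\kappa\beta g.
\]
By \eqref{eq:mark} and \eqref{eq:small}, $a$ cannot be a marked node of index greater than $M$. Hence $a\in V_M$.
By Lemma~\ref{lem:skeleton} and lines 5 and 8, the right-hand side of \eqref{eq:inherit} is at most $C\sqrt{r_M}+2h_M=o(g/L)$.
On the other hand, $\lambda(x)-f(x)\ge\kappa\beta g-2h_M\ge\kappa\beta g/2$.
This proves \eqref{eq:ratio} for large $L$, uniformly in $x$.
\end{proof}

\begin{lem}\label{lem:marked}
Almost surely, for all large $L$, phase $L$ marks $O(L^{6d+37})$ vertices.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:gap} and $f(x)\ge|x|$, a marked vertex $x$ of index $t$ satisfies $\kappa g\dist(x,S)\le L^3t^{-1/d}$.
The points of $S$ with index greater than $2^L$ lie within $\gamma Lt^{-1/d}$ of $o$.
So for large $L$, the vertex $x$ is within $D_t=L^4g^{-1}t^{-1/d}$ of $N_L\cup\{o\}$.

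As before, we may fix a deterministic value of $t_0$ when counting regular vertices with this last property.
Such a vertex either belongs to $N_L$ or is within $D_t$ of another point of $N_L\cup\{o\}$.
By independence, their expected number is
\[
O(L^2)\Bigl(1+\sum_{t\le2^L}D_t^d\Bigr)=O(L^{6d+35}).
\]
Markov's inequality and Borel--Cantelli bound their number by $L^{6d+37}$ for all large $L$. The initial vertices are finite in number.
\end{proof}

Combining these results gives our main theorem.

\begin{thm}\label{thm:main}
Let $d\ge2$, and let cost be Euclidean length.
\begin{enumerate}
\item[(a)] For every free space and every sample sequence, after every iteration of LAB-RRT, $\cT(x)\le\cG(x)$ at all nodes $x$.
In particular, LAB-RRT is asymptotically optimal whenever RRG is.
\item[(b)] In the Lipschitz setting, almost surely for all large $n$, the first $n$ iterations make at most
\[
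n+\lceil\log_2n\rceil^{16(d+8)}
\]
local-planner calls, and after iteration $n$ all nodes satisfy
\[
\cT(x)-f(x)\le\frac{\cG(x)-f(x)}{\log_2n}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is Corollary~\ref{cor:inv}.
For (b), iteration $n$ lies in phase $L=\lceil\log_2n\rceil$.
The RRT steps make $n$ calls.
Because of caching, line 5 makes at most $M(M+1)/2$ calls over all phases so far.
By Lemma~\ref{lem:marked}, lines 7 and 14 make $O(L^{6d+38})=o(M^2)$ calls.
By Lemma~\ref{lem:nofallback}, line 19 makes finitely many calls in the entire run.
The total is at most $n+M^2$ for large $n$.
The last inequality follows from \eqref{eq:ratio} and Observation~\ref{obs:lb}.
\end{proof}

\subsection{Implementation details}
LAB-RRT needs no dynamic shortest-path structure.
We measure time on a real RAM with a floor operation, and charge unit time for drawing a sample and for a local-planner call.

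\begin{cor}\label{cor:time}
In the Lipschitz setting, LAB-RRT can be implemented so that, almost surely for all large $n$, its first $n$ iterations take $O(n\log n)$ time.
\end{cor}
\begin{proof}
At the start of a phase, store the vertices of $\Glb$ in a grid of side $(L/m)^{1/d}$ over their bounding box.
By Chernoff's bound and Borel--Cantelli, in all late phases every cube of this side contains $O(L)$ vertices.
Answer each neighbor query by scanning cells outward from the query point and using linear-time selection.
By Lemma~\ref{lem:dense}, the answer lies within distance $r_m$, so the scan visits $O(1)$ cells and takes $O(L)$ time.

Hence $\Glb$ has $O(mL)$ edges and is built in $O(mL)$ time.
The same bound covers the RRT steps and the recording of candidate edges.
In a late phase only $O(m)$ edges are known to be free, and there is no fallback.
The two shortest-path computations therefore take $O(mL)$ time, since Dijkstra's algorithm runs in $O(|E|+|V|\log|V|)$ time with Fibonacci heaps~\cite{FT87}.
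The early phases take finite time, and the sum over the others is $O(n\log n)$.
\end{proof}

\subsection{Discussion}
In the Lipschitz setting, Theorem~\ref{thm:main} says that eventually it is enough to replace polylogarithmically many edges of the RRT to make it as good as RRG at every node. It is then also as good as RRT* and LBT-RRT with the same samples and neighbor rule.
Both cases of Lemma~\ref{lem:nofallback} give $\cT(x)-f(x)\le C\sqrt{r_M}+2h_M$, which tends to zero.
With Lemma~\ref{lem:dense}, this proves asymptotic optimality for open goal regions in this setting without using that of RRG.

In any environment, lines 5, 7 and 14 make $O(n)$ calls in total, so LAB-RRT makes at most $O(n)$ more calls than RRG.
We claim no saving outside the Lipschitz setting.
For example, Lemma~\ref{lem:stable} fails for a wall of zero thickness.

\vspace{2mm}
\noindent\textbf{Remark.}
The threshold on $n$ in Theorem~\ref{thm:main}(b) is random, and our proof makes it astronomically large. We report no experiments.
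The look-ahead draws up to $2n$ samples by iteration $n$, and the time bound is amortized over each phase.

\section{A lower bound on the overhead}
\label{sec:lower}
We now show that the exponent in Theorem~\ref{thm:main}(b) must grow linearly with $d$.
We remain in the Lipschitz setting.
Fix $b>0$ with $B(o,4b)\subset\F$, and let $\mathcal A=\{x:b/2\le|x|\le b\}$.
``With high probability'' means with probability tending to one as $n\to\infty$.

\begin{lem}\label{lem:present}
There is $\gamma'>0$ such that, with $r_t'=\gamma'(\log t/t)^{1/d}$, the following holds almost surely for all large $t$.
If $X_t\in B(o,3b)$, then $X_t$ becomes a node and RRG joins it to every earlier node within distance $r_t'$.
\end{lem}
\begin{proof}
For large $t$, all segments concerned lie in $B(o,4b)$, and there is no steering.
Lemma~\ref{lem:dense} gives $|V_t|\ge\sqrt t$, so $X_t$ has at least $\frac12k_{RRG}\log t$ candidate edges.
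Given $X_t$, the number of earlier samples within $r_t'$ is binomial with mean at most $C\gamma'^d\log t$.
For small $\gamma'$, it exceeds $\frac14k_{RRG}\log t$ with probability at most $t^{-2}$.
Only finitely many nodes are not samples, so Borel--Cantelli completes the proof.
\end{proof}

The next lemma builds a nearly straight path from RRG edges of many different lengths.

\begin{lem}\label{lem:straight}
Fix $0<\alpha<1/2$ and put $\Lambda=(\log n)^{\alpha+1/2}$.
Let $t=t(n)\to\infty$ with $t\le n^{1/8}$.
With high probability, if $X_t\in\mathcal A$, then $X_t$ is a node and after iteration $n$
\[
\cG(X_t)\le|X_t|+C\Lambda^{-1/2}.
\]
\end{lem}
\begin{proof}
With high probability the conclusions of Lemmas~\ref{lem:dense} and~\ref{lem:present} hold at all indices from $t$ on.
We intersect this event with the events below, without conditioning on it.

\emph{Step 1: following a segment up to a constant factor.}
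Let $s=\lfloor\sqrt n\rfloor$, and take $p,q\in V_s\cap B(o,5b/2)$ with $|p-q|\le3r_s$.
Let $J$ be a constant.
For each $j\le J$, put $r'=r'_{2^js}$ and place $O(1)$ points on the segment $pq$, including its ends, at spacing at most $r'/2$.
Suppose that each ball of radius $r'/4$ around these points receives a sample with index in $(2^{j-1}s,2^js]$. Then Lemma~\ref{lem:present} gives an RRG path from $p$ to $q$ of length $O(r_s)$.

Given $V_s$, a particular ball is missed with probability at most $s^{-c}$, where $c$ does not depend on $j$ or $J$.
The $J$ attempts are independent, so all fail with probability $O(s^{-cJ})$.
Choose $J>3/c$ and take a union bound over the pairs. With high probability, every pair is joined.

Now take a segment in $B(o,2b)$ of length $\ell\ge r_s$.
Subdivide it at spacing at most $r_s$ and apply Lemma~\ref{lem:dense} to the subdivision points.
It follows that nodes of $V_s$ within $r_s$ of its two ends are at RRG distance $O(\ell)$.

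\emph{Step 2: covering most of the way by aligned edges.}
Condition on $X_t\in\mathcal A$.
We maintain a polygonal path from $o$ to $X_t$ whose segments are \emph{bridges} or \emph{gaps}.
Initially it is a single gap.
There is one round for each $\rho=8^{-i}$ with $n^{1/8}\le\rho^{-d}\le n^{1/4}$, in order of decreasing $\rho$. This gives at least $c\log n$ rounds.
Writing $u=\rho^{-d}$, the round uses the samples in the windows $(u,2u]$ and $(2u,3u]$.
These are independent of $X_t$ and of the previous rounds.

At the start of a round every gap has length at least $\Lambda\rho$. For large $n$ this is true in the first round.
Cut the gaps into gaps with lengths in $[\Lambda\rho,2\Lambda\rho]$.
A \emph{bridge} for such a gap $pq$ is a pair $(y,z)$, with $y$ from the first window and $z$ from the second, such that:
\begin{itemize}
\item $y$ lies in the cylinder of radius $\Lambda^{1/4}\rho$ around the middle third of $pq$;
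\item $\rho/2\le|z-y|\le\rho$, and the angle between $z-y$ and $q-p$ is at most $\Lambda^{-1/4}$.
\end{itemize}
If a bridge exists, replace $pq$ by the gap $py$, one bridge $yz$, and the gap $zq$.

Each new gap has a component of at least $\Lambda\rho/4$ along $q-p$, so it is long enough for the next round. Its orthogonal component is at most $2\Lambda^{1/4}\rho$.
By $\sqrt{a^2+w^2}\le a+w^2/(2a)$ and the bound on the angle, the replacement lengthens the path by at most $17\Lambda^{-1/2}\rho$.
It therefore reduces the total length of the gaps by at least $\rho/4$.
That total is initially at most $b$, so all rounds together lengthen the path by at most $68b\Lambda^{-1/2}$.
In particular, the path stays in $B(o,2b)$.
Since $\rho\le r'_{3u}$, Lemma~\ref{lem:present} shows that all bridges are RRG edges.

Given the previous rounds, each gap has a bridge with probability at least a constant.
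Indeed, its cylinder contains at least $c\Lambda^{1+(d-1)/4}$ balls of radius $\rho$ with centers at least $5\rho$ apart.
Each ball is hit in the first window with probability bounded away from zero.
So, with probability bounded away from zero, a constant fraction of the balls is hit.
Choose one $y$ in each ball that is hit.
The corresponding regions for $z$ are disjoint, lie in $\F$, and each has volume at least $c\Lambda^{-(d-1)/4}\rho^d$.
For large $n$ their union has volume at least $\rho^d$, so the second window hits it with probability bounded away from zero.

Each round thus multiplies the expected total length of the gaps by at most $1-c/\Lambda$.
At the end this expectation is at most $b\exp(-c\log n/\Lambda)=o(\Lambda^{-1/2})$.
So with high probability the gaps have total length at most $\Lambda^{-1/2}$.

Every remaining gap has length at least $n^{-1/(4d)}\ge r_s$.
The points $o$, $X_t$ and the ends of the bridges are nodes of $V_s$.
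Replace every other vertex of the path by a node of $V_s$ within $r_s$, and cross the gaps by Step~1.
The resulting RRG path has length at most $|X_t|+O(\Lambda^{-1/2})$.
\end{proof}

\begin{thm}\label{thm:lower}
In the Lipschitz setting, fix $0<\alpha<1/2$.
With high probability, every roadmap of straight edges on $V_n$ that reaches each node at no greater cost than RRG has at least $(\log n)^{\alpha d}$ edges that are not RRT edges.
Hence a planner that performs the $n$ extension steps of RRT, builds such a roadmap, and validates each edge by its own test makes at least $n+(\log n)^{\alpha d}$ calls with high probability.
\end{thm}
\begin{proof}
Let $\tau=\lfloor(\log n)^{\alpha d}\rfloor$ and $\zeta=\tau^{-1/d}/\log^4\tau$.
Let $I$ be the set of integers in $(\tau,\tau+\tau/\log^2\tau]$.
Since $\alpha<1/2$, we have $\Lambda^{-1/2}=o(\zeta)$.
Call $t\in I$ \emph{good} if $X_t$ is a node, its RRT parent $p$ lies in $V_\tau$, and
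\begin{equation}\label{eq:good}
|p|+|X_t-p|>|X_t|+\zeta>\cG(X_t).
\end{equation}
We claim that, uniformly in $t\in I$, the probability that $X_t\in\mathcal A$ and $t$ is not good tends to zero.

Lemma~\ref{lem:straight} shows that $X_t$ is a node and gives the second inequality.
With high probability $t_0\le\sqrt\tau$, and then $|X_t-p|\le r_\tau$.
The probability that $X_t$ is within $r_\tau$ of a node of index at most $\sqrt\tau$, or of another sample with index in $I$, is $O((\sqrt\tau+|I|)r_\tau^d)=o(1)$.
Outside these events, $p=X_j$ for some $j\le\tau$.

Let $\phi$ be the angle between $X_t-X_j$ and $X_t$.
By \eqref{eq:cs},
\[
|X_j|+|X_t-X_j|-|X_t|\ge|X_t-X_j|(1-\cos\phi).
\]
If this is at most $\zeta$, then $|X_t-X_j|\le\tau^{-1/d}/\log\tau$ or $1-\cos\phi\le\log^{-3}\tau$.
The probability that some $X_j\in B(X_t,r_\tau)$ with $j\le\tau$ meets one of these conditions is
\[
O\bigl(\log^{-d}\tau+\tau r_\tau^d\log^{-3(d-1)/2}\tau\bigr)=o(1).
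\]
This proves the claim.
By the law of large numbers and Markov's inequality, with high probability at least $c|I|$ indices are good.

The RRT subtrees rooted at the good nodes are disjoint, because all proper ancestors of these nodes lie in $V_\tau$.
Each such subtree must be incident to a roadmap edge that is not an RRT edge.
Otherwise every path from $o$ to its root $X_t$ would use the edge $pX_t$, and by \eqref{eq:good} would be longer than $\cG(X_t)$.
An edge is incident to at most two of the subtrees, so there are $\Omega(\tau/\log^2\tau)$ such edges.
Applying this with a slightly larger $\alpha$ proves the theorem.
\end{proof}

\section{Conclusion and future work}
\label{sec:con}
In the Lipschitz setting, the node-by-node guarantee of LBT-RRT can be achieved with no approximation, with $(1+o(1))n$ local-planner calls and in $O(n\log n)$ time.
Among planners that keep the nodes and extension steps of RRT and test each edge they use, the least possible number of additional calls is $(\log n)^{\Theta(d)}$.

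Our bounds place the exponent between $d/2$ and $16(d+8)$, and its exact value remains open.
It would also be useful to have a variant with good bounds at practical values of $n$, perhaps by replacing the fallback with the lazy repair of LBT-RRT.
Finally, the analysis uses Euclidean length and a Lipschitz boundary. Configuration spaces with rotations, free spaces with cusps, and other cost functions need further arguments.

\end{document}
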